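# SHARP RATES FOR REGULARIZATION WITH INDEPENDENT SYNTHETIC DATA IN GAUSSIAN LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Li and Huang showed that the Maximum A Posteriori (MAP) estimator under a catalytic prior is rate optimal in logistic regression when the signal strength is bounded by a constant. We determine how far this extends to strong signals. The covariates are standard Gaussian, $n/p$ tends to a sufficiently large $\delta$, and the coefficients range over a ball of radius $\kappa\in[1,\delta]$. The synthetic data and their weight are chosen without looking at the observed data. In this setting the minimax Euclidean error has order $\sqrt{\kappa/\delta}$. We prove that the best error attainable with synthetic data has order $\sqrt{\kappa/\delta}+\min\{\kappa^2/\delta,(\kappa^2/\delta)^{1/3}\}$, so rate optimality ends at $\kappa\asymp\delta^{1/3}$. With infinitely many synthetic observations from a fixed generator, the best error has order $\sqrt{\kappa/\delta}+\kappa^2/\delta$. A finite synthetic sample can therefore beat every population catalytic prior by a polynomial factor. The two lower bounds hold for all random and all deterministic data-independent convex penalties, respectively.

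*Keywords and phrases:* catalytic prior, synthetic data, convex regularization, lower bounds, signal strength.

## 1. Introduction

A catalytic prior stabilizes a likelihood by adding down-weighted synthetic observations (Huang et al., 2020). Li and Huang (2024) developed the frequentist theory of the resulting MAP estimator. They proved that it attains the minimax rate in $(n,p)$, with constants that depend on a bound for the true coefficients. They also proved that the effect of the randomness in the synthetic sample vanishes as that sample grows.

These results raise two questions. How strong can the signal be before optimality is lost, if the synthetic data are designed as well as possible? And is an infinite synthetic sample the right ideal to approximate? We answer both for Gaussian covariates in the linear asymptotic regime, with synthetic data that are independent of the observations.

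### 1.1. MAP estimation as convex regularization

Let $\rho(w)=\log(1+e^w)$ and $\ell(w)=\rho(-w)$. We observe $n$ independent pairs with $\mathbb P(Y_i=1\mid X_i)=\rho'(X_i^\top\beta_0)$, where $\beta_0\in\mathbb R^p$, and we write $\tilde Y_i=2Y_i-1$. A *penalty* is a closed proper convex function $R:\mathbb R^p\to(-\infty,\infty]$. It defines

$$\widehat\beta_R=\arg\min_\beta\Big\{\frac1n\sum_{i=1}^n\ell(\tilde Y_iX_i^\top\beta)+R(\beta)\Big\}.\tag{1}$$

The MAP estimator $\widehat\beta_M$, based on $M$ synthetic pairs of total weight $\tau$, corresponds to the random penalty

$$R(\beta)=\frac{\tau}{nM}\sum_{j=1}^M\ell(\tilde Y_j^*X_j^{*\top}\beta).\tag{2}$$

Its population version $\widehat\beta_\infty$ has an expectation in place of the average over $j$. For a fixed generator, that penalty is deterministic.

We measure a sequence of estimators, with $n/p\to\delta$, by

$$\operatorname{err}(\widehat\beta)=\inf\Big\{e>0:\ \limsup_{p\to\infty}\ \sup_{\|\beta_0\|\le\kappa}\mathbb P(\|\widehat\beta-\beta_0\|>e)\le\tfrac14\Big\}.$$

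Nonexistence of the estimator counts as an infinite error. The limit is taken with $(\delta,\kappa)$ fixed, and our bounds are uniform in these two parameters.

### 1.2. Our contribution

For standard Gaussian covariates, large $\delta$ and $1\le\kappa\le\delta$, the smallest possible error has the following order. The penalties in the last two rows may depend on $(n,p,\delta,\kappa)$ but not on the observed data.

| Class | $\kappa\le\delta^{1/3}$ | $\delta^{1/3}\le\kappa\le\delta^{1/2}$ | $\delta^{1/2}\le\kappa\le\delta$ |
|---|---|---|---|
| All estimators | $\sqrt{\kappa/\delta}$ | $\sqrt{\kappa/\delta}$ | $\sqrt{\kappa/\delta}$ |
| Random penalties, or $\widehat\beta_M$ | $\sqrt{\kappa/\delta}$ | $\kappa^2/\delta$ | $(\kappa^2/\delta)^{1/3}$ |
| Deterministic penalties, or $\widehat\beta_\infty$ | $\sqrt{\kappa/\delta}$ | $\kappa^2/\delta$ | $\kappa^2/\delta$ |

The first row is a benchmark that is essentially known. The other two rows are our results.

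1. No choice of synthetic covariates, responses, sample size or weight in this class is rate optimal once $\kappa\gg\delta^{1/3}$. The lower bounds require no separability, symmetry or smoothness of the penalty.
2. Randomness in the synthetic data is necessary for the best rate in this class once $\kappa\gg\delta^{1/2}$. At $\kappa=\delta$, the three rows are $1$, $\delta^{1/3}$ and $\delta$.
3. The cube-root rate is attained by $M=n$ i.i.d. synthetic observations, with fair-coin responses and covariates from a mixture of two centered Gaussians.

### 1.3. Related literature

Sur and Candès (2019) showed that the maximum likelihood estimator (MLE) is inflated in the linear asymptotic regime. Hsu and Mazumdar (2024) proved lower bounds for estimating the direction of $\beta_0$. Chardon, Lerasle and Mourtada (2024) obtained sharp risk bounds for the MLE and showed that its existence threshold is $n\asymp\kappa p$.

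The closest work is Chen and Mazumdar (2026). They construct a minimax optimal estimator and bound the norm error of the MLE by $\sqrt{\kappa^3/n}+\kappa^2p/n$, up to logarithms. They conjecture that the second term is intrinsic to the MLE, and support this by computing its first-order bias at fixed signal strength. In our regime we show that this term is unavoidable for every deterministic convex penalty, and we find the order to which randomization can reduce it.

Barriers for convex penalties in linear regression were established by Celentano and Montanari (2022) and Tan, Yang and Rush (2026). Aubin et al. (2020) and Taheri, Pedarsani and Thrampoulidis (2021) study the limits of convex methods for binary responses. Those works fix the signal distribution, and hence its norm. Our obstruction arises because one penalty must serve several norms.

Our construction produces a random linear term in the objective. Such terms are known as objective perturbation in differential privacy (Chaudhuri, Monteleoni and Sarwate, 2011; Dwork, Tankala and Zhang, 2024). Here the term is used to improve accuracy.

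### 1.4. Organization and notation

Section 2 states the lower bounds and Section 3 gives the matching construction. Section 4 presents the asymptotic characterization used for both, and Section 5 discusses the scope of the results. The proofs are in the appendix.

The symbols $\lesssim$ and $\asymp$ hide absolute constants. We write $\phi$ for the standard normal density and $\phi_0=\phi(0)$. The variable $Z$ is standard normal, $L$ and $L'$ have distribution function $\rho'$, and the three are independent. Define

$$h(r)=\mathbb E[Z\rho'(rZ)]=r\,\mathbb E\rho''(rZ).$$

Then $h(\infty)=\phi_0$ and $h'(r)=\mathbb E[Z^2\rho''(rZ)]\asymp(1+r)^{-3}$. In particular,

$$h(r)-h(r')\asymp r'^{-2}-r^{-2}\qquad(r\ge r'\ge1/2).\tag{3}$$

## 2. Lower bounds for convex regularization

We work under two conditions.

**Condition 1.** The covariates are i.i.d. $N(0,I_p)$, $n/p\to\delta\ge\delta_0$, and $1\le\kappa\le\delta$. Here $\delta_0$ is a sufficiently large absolute constant.

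**Condition 2.** The penalty is independent of the observed data, and its law does not depend on $\beta_0$.

Condition 2 covers the non-informative synthetic data of Li and Huang (2024), with any prespecified $M$ and $\tau$. It excludes informative auxiliary data, generators fitted to the observations, and cross-validated weights.

Let $\mathcal E_{\rm all}$ be the infimum of $\operatorname{err}$ over all estimators. Let $\mathcal E_{\rm ran}$ be the infimum over estimators (1) under Condition 2, and $\mathcal E_{\rm det}$ the infimum over those with deterministic penalties.

**Proposition 2.1.** *Under Condition 1, $\mathcal E_{\rm all}\asymp\sqrt{\kappa/\delta}$.*

**Theorem 2.2.** *Under Condition 1,*

$$\mathcal E_{\rm det}\gtrsim\sqrt{\frac\kappa\delta}+\frac{\kappa^2}\delta,\qquad \mathcal E_{\rm ran}\gtrsim\sqrt{\frac\kappa\delta}+\min\Big\{\frac{\kappa^2}\delta,\Big(\frac{\kappa^2}\delta\Big)^{1/3}\Big\}.$$

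The mechanism is as follows. If the estimated direction is accurate, removing the inflation at norm $r$ requires a penalty with radial slope about $1/(2\delta r)$. This agrees with the correction of Firth (1993). The required slope decreases in $r$, which convexity forbids.

A random penalty can escape by tilting the estimate through an angle $t$. For $r\gg1/t$, the residuals come mainly from the tilt, and the required slope becomes nearly constant. However, convexity makes the tilt persist along rays. It therefore costs $\kappa t$ at norm $\kappa$, while a bias of order $1/(\delta t^2)$ remains at norm $1/t$. Balancing the two gives the cube root. A deterministic penalty cannot use this escape, because the true coefficients may point in the tilted direction.

## 3. A synthetic sample that attains the bound

The construction has parameters $t>0$, $\theta\in(1/2,1)$ and $\Lambda>1$.

**Condition 3.** Let $M=n$ and $\pi_0=2(1-\theta)/\delta$. The synthetic pairs are i.i.d. and independent of the observations, with $Y^*\sim\mathrm{Bern}(1/2)$ independent of

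$$X^*\sim\pi_0N(0,\Lambda^2I_p)+(1-\pi_0)N(0,\Lambda^{-2}I_p).$$

The total weight is $\tau=2t\Lambda n^2/\sqrt{(1-\pi_0)np}$.

For large $\Lambda$, the coin flips attached to the small covariates produce a random linear term of norm about $t$, which causes the tilt. The few large covariates confine the estimate to a random cone, which supplies the shrinkage.

**Theorem 3.1.** *Suppose Condition 1 holds with $\kappa\ge\sqrt\delta$, and let $t=(\kappa\delta)^{-1/3}$. There are $\theta=\theta(\delta,\kappa)$, a deterministic sequence $\Lambda=\Lambda_p$ and an absolute constant $C$ such that, under Condition 3,*

$$\sup_{\|\beta_0\|\le\kappa}\mathbb P\Big(\|\widehat\beta_M-\beta_0\|>C(\kappa^2/\delta)^{1/3}\Big)\longrightarrow0.$$

**Corollary 3.2.** *Under Condition 1, both bounds in Theorem 2.2 are sharp up to absolute constants. The first is attained by a population catalytic prior, and the second by a catalytic prior with finitely many i.i.d. synthetic observations.*

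**Remark 1.** The population version of Condition 3 is a deterministic penalty. Whatever prespecified weight it receives, its error is at least of order $\kappa^2/\delta$. Removing the sampling noise thus costs a factor of order at least $(\kappa^2/\delta)^{2/3}$.

## 4. Characterization for an arbitrary convex penalty

Characterizations of the following type are known under various assumptions on the penalty (Salehi, Abbasi and Hassibi, 2019; Loureiro et al., 2021; Celentano and Montanari, 2022). We prove a version that needs only a bounded domain.

Let $S(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$. For $V\ge0$, put

$$\ell_V(w)=\max_{0\le\lambda\le1}\{S(\lambda)-\lambda w-V\lambda^2/2\}.\tag{4}$$

Then $\ell_0=\ell$. The maximizer $\psi=\psi_V(w)$ solves $\psi=\rho'(-w-V\psi)$, and

$$\ell_V'=-\psi,\qquad\partial_V\ell_V=-\frac{\psi^2}2,\qquad-\psi'=\frac{\rho''(w+V\psi)}{1+V\rho''(w+V\psi)}.$$

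For a signal strength $\kappa_0\ge0$, let $\mathbb E_{\kappa_0}$ denote expectation when $(Z_1,Z_2)$ has density $2\rho'(\kappa_0z_1)\phi(z_1)\phi(z_2)$. Given $a\in\mathbb R$ and $\sigma,V\ge0$, write $(a,\sigma)=r(\cos\alpha,\sin\alpha)$, $W=aZ_1+\sigma Z_2$ and $\psi=\psi_V(W)$. Define

$$m=\mathbb E_{\kappa_0}[\kappa_0\rho'(-\kappa_0Z_1)\psi],\qquad\nu=-\mathbb E_{\kappa_0}\psi_V'(W),\qquad q=\mathbb E_{\kappa_0}\psi^2,\qquad s=\sqrt{q/\delta}.\tag{5}$$

Integration by parts gives

$$\mathbb E_{\kappa_0}[Z_1\psi]=m-\nu a,\qquad\mathbb E_{\kappa_0}[Z_2\psi]=-\nu\sigma.\tag{6}$$

Now take penalties $R=R_p$ with domains in a centered ball of fixed radius $\varrho$, and unit vectors $u=u_p$. Both may be random, and are drawn before the observations. Write $\beta_\perp=\beta-\langle u,\beta\rangle u$. With an independent $g\sim N(0,I_p/p)$, set

$$B=B(m,s,\nu)=\arg\min_\beta\Big\{R(\beta)+\frac\nu2\|\beta\|^2-\langle mu+sg,\beta\rangle\Big\}.\tag{7}$$

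We call $(R,u)$ *regular* if, for all $m,s\ge0$ and $\nu>0$, the triple $(\langle u,B\rangle,\|B_\perp\|,\langle g,B\rangle)$ converges in probability to a constant $T(m,s,\nu)$. A *state* at strength $\kappa_0$ is a triple $(a,\sigma,V)$ whose quantities (5) satisfy

$$T(m,s,\nu)=(a,\sigma,\delta Vs).$$

**Proposition 4.1.** *Suppose the covariates are standard Gaussian, $n/p\to\delta>1$, and the domains of the penalties lie in a fixed ball.*

(i) *If $R$ is deterministic and $u$ is deterministic or uniform, then $(R,u)$ is regular along a subsequence.*

(ii) *If $(R,u)$ is regular, a state exists at every strength, and every state satisfies $\delta V\nu\le1$.*

(iii) *If $(R,u)$ is regular and $\beta_0=\kappa_{0,p}u$ with $\kappa_{0,p}\to\kappa_0$, then for any state at $\kappa_0$,*

$$\big(\langle u,\widehat\beta_R\rangle,\|(\widehat\beta_R)_\perp\|\big)\xrightarrow{\mathbb P}(a,\sigma).$$

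The next lemma controls the scalar quantities. Put $\Delta=m-\nu r-h(\kappa_0)+h(r)$.

**Lemma 4.2.** *Suppose $a\ge0$.*

(i) *There is an absolute $c_1>0$ such that $\delta V\nu\le1$ and $1+r\le c_1\delta$ imply $V\le1$ and $V\lesssim(1+r)/\delta$.*

(ii) *If $V\le1$, then $m=h(\kappa_0)(1+O(V))$ and $\nu=(1+O(V))\,\mathbb E\rho''(rZ)$.*

(iii) *If $V\le1$ and $r,\kappa_0>0$, then $q\lesssim\alpha+r^{-1}+\kappa_0^{-1}$ and $|\Delta|\lesssim(V/r)(\alpha+r^{-1})$.*

(iv) *If $\kappa_0\to\infty$, $r/\kappa_0\to1$, $\sigma\to0$ and $V\to0$, then $\kappa_0q\to\phi_0$ and $\Delta=o(V/r^2)$.*

## 5. Discussion

Our results are consistent with the optimality theorem of Li and Huang, in which $\kappa$ is a constant. They show how far that theorem can be extended under Conditions 1 and 2.

The independence assumption matters. The proof of Proposition 2.1 attains the minimax rate by rescaling a penalized estimator with one data-dependent scalar. We do not treat synthetic covariates resampled from the observed design, or the range $\kappa>\delta$.

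Theorem 3.1 is an existence result. It uses extreme covariate scales and a finely tuned $\theta$, and we give no bound on how large $p$ must be. Whether a less delicate generator attains the same rate is open.

## APPENDIX A: PROOFS

### A.1. Proof of Proposition 4.1

(i) For two parameter triples, strong convexity in (7) gives

$$\nu\|B-B'\|\le|m-m'|+|s-s'|\|g\|+|\nu-\nu'|\varrho.\tag{8}$$

Likewise, $B$ is Lipschitz in $(u,g)$ with a constant free of $p$. By Gaussian and spherical concentration, the three statistics are within $o_P(1)$ of bounded deterministic sequences. A diagonal argument over rational parameters, together with (8), proves (i). Inequality (8) also shows that $T$ is continuous for every regular pair.

(ii) The vector $B_0=B(m,0,\nu)$ is independent of $g$, so $\langle g,B_0\rangle=o_P(1)$. Proximal maps are monotone and nonexpansive, so $0\le\langle g,B-B_0\rangle\le s\|g\|^2/\nu$. The third coordinate of $T$ therefore lies in $[0,\min(\varrho,s/\nu)]$. For a state, this gives $\delta V\nu\le1$.

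The number $x=V\psi_V(w)$ solves $x=V\rho'(-w-x)$, so it increases strictly from $0$ to $\infty$ with $V$. Hence the equation $b=\delta Vs$ determines $V$ as a continuous function of $(a,\sigma,b)$. The map $(a,\sigma,b)\mapsto T(m,s,\nu)$ is then a continuous self-map of $[-\varrho,\varrho]\times[0,\varrho]^2$. Brouwer's theorem gives a state.

(iii) We use the convex Gaussian min-max theorem (Thrampoulidis, Oymak and Hassibi, 2015; Miolane and Montanari, 2021) in the following form. Let $G,g',z'$ be an independent standard Gaussian matrix and vectors, $P$ an orthogonal projection, and $f$ a continuous function on a product of compact sets. Put

$$\Phi=\min_\beta\max_\lambda\{\lambda^\top GP\beta+f\},\qquad\Phi'=\min_\beta\max_\lambda\{\|\lambda\|\langle g',P\beta\rangle+\|P\beta\|\langle z',\lambda\rangle+f\}.$$

Then $\mathbb P(\Phi<x)\le2\mathbb P(\Phi'\le x)$. If the sets are convex and $f$ is convex-concave, also $\mathbb P(\Phi>x)\le2\mathbb P(\Phi'\ge x)$. Closed convex penalties are covered by increasing approximation with their Moreau envelopes.

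Write $\tilde Y_iX_i=z_iu+G_i$. The variable $z_i$ has density $2\rho'(\kappa_{0,p}z)\phi(z)$, and $G_i$ is an independent standard Gaussian vector in $u^\perp$. Condition on $(R,u,z)$ and use (4) with $V=0$. The auxiliary objective is

$$\mathcal A(\beta)=R(\beta)+\max_{\lambda\in[0,1]^n}\Big\{\frac1n\sum_i\big[S(\lambda_i)-\lambda_i(z_i\langle u,\beta\rangle+z_i'\|\beta_\perp\|)\big]-\frac{\sqrt p\,\|\lambda\|}n\langle g,\beta_\perp\rangle\Big\}.$$

Fix a state, with $B$ as in (7). Put $w_i=az_i+\sigma z_i'$, $\psi_i=\psi_V(w_i)$ and

$$A_*=\mathbb E_{\kappa_0}[S(\psi)-\psi W]-Vq+R(B).$$

The minimum in (7) is $s\varrho$-Lipschitz in $g$. By concentration and regularity, $A_*$ is within $o_P(1)$ of a function of $(R,u)$ alone.

At $\beta=B$, the last term in $\mathcal A$ is $-V\sqrt q\,\|\lambda\|/\sqrt n+o_P(1)$. By Cauchy–Schwarz, this is at most $-Vn^{-1}\sum_i\lambda_i\psi_i+o_P(1)$. Since $S(\lambda)-\lambda(w_i+V\psi_i)$ is maximized at $\psi_i$, we obtain

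$$\mathcal A(B)\le A_*+o_P(1).\tag{9}$$

For a general $\beta$ in the ball, write $a'=\langle u,\beta\rangle$ and $\sigma'=\|\beta_\perp\|$. Optimality in (7) gives

$$R(\beta)\ge R(B)+\langle mu+sg-\nu B,\beta-B\rangle.$$

Combining this with (6), the choice $\lambda_i=\psi_i$ yields a value of at least

$$A_*+\nu(\sigma\sigma'-\langle B_\perp,\beta_\perp\rangle)-o_P(1)\ge A_*-o_P(1),$$

uniformly in $\beta$.

The functions $\psi,Z_1,Z_2$ are linearly independent on $[0,1]^2$, because $\psi$ is positive at the origin. So there are bounded $f_1,f_2$ supported on this square with $\mathbb E_{\kappa_0}[f_j\psi]=0$ and $\mathbb E_{\kappa_0}[f_jZ_l]=\mathbf 1\{j=l\}$. For small $\varepsilon$, the four choices $\lambda_i=\psi_i\pm\varepsilon f_j(z_i,z_i')$ are feasible. They change the limit of $\|\lambda\|/\sqrt n$ by $O(\varepsilon^2)$. Since $S'(\psi)=W+V\psi$, they change the value by $\pm\varepsilon(a-a')$ or $\pm\varepsilon(\sigma-\sigma')$, up to $O(\varepsilon^2)+o_P(1)$. Thus, uniformly on the ball,

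$$\mathcal A(\beta)\ge A_*+\varepsilon\max(|a'-a|,|\sigma'-\sigma|)-C'\varepsilon^2-o_P(1),\tag{10}$$

where $C'$ depends on neither $p$ nor $\varepsilon$.

Fix $d>0$ and a small $\varepsilon<d/C'$. Apply the first comparison inequality on the set where the maximum in (10) is at least $d$, and the second on the whole ball. By (9) and (10), the minimizer in (1) avoids that set with probability tending to one. ∎

### A.2. Proof of Lemma 4.2

(i) Because $a\ge0$, the law of $W$ dominates $N(0,r^2)$ as a measure on $[0,\infty)$. Hence $\mathbb P_{\kappa_0}(0\le W\le1)\gtrsim1/(1+r)$. For $w\in[0,1]$, the number $x=V\psi_V(w)$ satisfies $x\ge\min\{1,V\rho'(-2)\}$ and $V\rho''(w+x)=x\rho'(w+x)\ge x/2$. Therefore $V\nu\gtrsim\min(V,1)/(1+r)$, which proves (i).

(ii) At $V=0$, symmetry gives $m=h(\kappa_0)$ and $\nu=\mathbb E\rho''(rZ)$. Put $d=\psi_V-\psi_0$. Since $|\rho'''|\le\rho''$, for $V\le1$ we have $|d|\lesssim V\rho''$ and $-\psi_V'=\rho''(1+O(V))$. The second relation gives the claim for $\nu$. Integrating first over $Z_2$ gives

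$$|m-h(\kappa_0)|\lesssim Vh(\kappa_0)\min(1,1/\sigma).\tag{11}$$

(iii) With $Z_1,Z_2$ now standard normal and $\bar W=Z_1\cos\alpha+Z_2\sin\alpha$,

$$q\le\mathbb E_{\kappa_0}\psi_0(W)=2\,\mathbb P(Z_1>L'/\kappa_0,\ \bar W<L/r).$$

On this event, $|Z_1|\le|L'|/\kappa_0$, or $|\bar W|\le|L|/r$, or $Z_1$ and $\bar W$ have opposite signs. This bounds $q$.

Applying (6) at $V$ and at $0$ gives

$$\Delta=(1-\cos\alpha)(m-h(\kappa_0))+r^{-1}\mathbb E_{\kappa_0}[Wd(W)].\tag{12}$$

By (11), the first term is $O(V\alpha/r)$. The density of $W$ is at most $2\phi_0/r$, so the second is $O(V/r^2)$.

(iv) The density of $W$, multiplied by $r$, equals

$$2\phi(w/r)\,\mathbb E\rho'\big(\kappa_0aw/r^2+\kappa_0\sigma Z/r\big).$$

It tends to $2\phi_0\rho'(w)$ and is eventually $O(\min(1,e^{w/2}))$. Dominated convergence gives $rq\to2\phi_0\int\rho'(w)\rho'(-w)^2dw=\phi_0$.

Also $d(w)/V\to-\rho''(w)\rho'(-w)$. The second term in (12), divided by $V/r^2$, therefore tends to $-2\phi_0\int w\rho''(w)^2dw=0$. The first term is $O(\alpha^2V)=o(V/r^2)$. ∎

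### A.3. Proof of the lower bounds

*All estimators.* If $\|\beta\|=\|\beta'\|=\kappa$, the Kullback–Leibler divergence between the two sample laws is $nh(\kappa)\|\beta-\beta'\|^2/(2\kappa)$. For $d\le\kappa/4$, the sphere of radius $\kappa$ contains $2^{p-1}$ points with mutual distances in $[d,5d]$. To obtain them, lift a $d$-packing of a $(p-1)$-dimensional ball of radius $2d$. Fano's inequality, with $d$ a small multiple of $\sqrt{\kappa/\delta}$, gives $\mathcal E_{\rm all}\gtrsim\sqrt{\kappa/\delta}$.

We now prove Theorem 2.2 by contradiction.

*Step 1: choice of scales.* Put $\kappa_*=\kappa$ in the deterministic case and $\kappa_*=\min\{\kappa,(\kappa\delta)^{1/3}\}$ in the random case. If the theorem fails, there is a sequence of triples $(\delta,\kappa,e)$, each with penalties satisfying $\operatorname{err}<e$, such that

$$\sqrt{\kappa/\delta}\lesssim e=o(\kappa_*^2/\delta).$$

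In this proof, $o(\cdot)$ and $\ll$ refer to this sequence. For each of its members, $p\to\infty$ first.

Choose $k\ll\kappa_*$ with $e=o(k^2/\delta)$. Then $\delta^{1/3}\ll k\ll\delta$ and $e\ll k$. Choose $K$ with $k\ll K\ll\kappa$. In the random case $ke\ll k^3/\delta\ll\kappa$, so we may also require $ke\ll K$.

Let $u$ be uniform. For large $p$, the probabilities of an error above $e$ at $\beta_0=ku$, $2ku$ and $Ku$ sum to at most $4/5$. Fix a realization of $R$ for which this holds conditionally. Restrict it to the ball of radius $2\kappa$, which changes no estimate whose error is at most $e$. By Proposition 4.1, along a subsequence there are states at all three strengths, and they satisfy

$$(a-\kappa_0)^2+\sigma^2\le e^2.\tag{13}$$

In the deterministic case, (13) also holds for any deterministic sequence of directions, along a further subsequence.

For such a state, put $\mu=(m^2+s^2)^{1/2}$ and $D=\mu-\nu r$. We have $r=\kappa_0+O(e)$, $\alpha=O(e/\kappa_0)$ and, by Lemma 4.2(i), $V=O(\kappa_0/\delta)=o(1)$. Moreover,

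$$D=(\mu-m)+\Delta+O(e/\kappa_0^3),\qquad e/\kappa_0^3=o\big(1/(\delta\kappa_0)\big).\tag{14}$$

Parts (ii) and (iii) of the lemma, with $\kappa_0^3\gg\delta$, now give

$$\mu=\phi_0+O(\kappa_0/\delta),\qquad s^2+|D|\lesssim\frac{\alpha+\kappa_0^{-1}}\delta=o(\alpha^2+k^{-2}).\tag{15}$$

*Step 2: a consequence of convexity.* Let $\omega$ and $\hat u$ be the unit vectors along $mu+sg$ and $B$. By (7),

$$\|mu+sg\|\,\omega-\nu\|B\|\,\hat u\in\partial R(B).$$

Take $p$ large and fix realizations on which $\|mu+sg\|$, $\|B\|$ and the relevant angles are as close to their limits as needed. We suppress these arbitrarily small errors. Then $\|u-\hat u\|=2\sin(\alpha/2)$ and $\|\omega-u\|\lesssim s$.

Consider two states for the same $R$, indexed by $1$ and $2$. Expand the monotonicity inequality for $\partial R$, using $\langle x,y\rangle=1-\|x-y\|^2/2$ for unit vectors. The result is

$$\begin{aligned}&2(D_2-D_1)(r_2-r_1)+r_2\mu_1\|\omega_1-\hat u_2\|^2+r_1\mu_2\|\omega_2-\hat u_1\|^2\\&\qquad\ge r_2\mu_2\|\omega_2-\hat u_2\|^2+r_1\mu_1\|\omega_1-\hat u_1\|^2+(\nu_1+\nu_2)r_1r_2\|\hat u_1-\hat u_2\|^2.\end{aligned}\tag{16}$$

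*Step 3: the tilt is small.* Let state 2 have strength $K$ and a uniform direction. Let state 1 have strength $k$ or $2k$ and direction $u_1\in\{u_2,\hat u_2\}$, the second choice being used only in the deterministic case. Put $\Sigma=k^{-2}+\alpha_1^2+\alpha_2^2$.

All squared distances in (16) are $O(\Sigma)$. By (15), $D_j$ and $\|\omega_j-u_j\|^2$ are $o(\Sigma)$, while $\mu_j$ and $\nu_jr_j$ tend to $\phi_0$. Dividing (16) by $\phi_0r_2$ and using $r_1\ll r_2$ gives

$$\|u_2-\hat u_2\|^2+\|\hat u_1-\hat u_2\|^2\le\|u_1-\hat u_2\|^2+o(\Sigma).\tag{17}$$

We claim that $\alpha_2=o(1/k)$. In the random case this follows from $\alpha_2=O(e/K)$. In the deterministic case, fix the realizations for state 2 and take $u_1=\hat u_2$. This is a deterministic sequence of directions, so (13) applies. Then (17) gives $\alpha_1^2+\alpha_2^2=o(\Sigma)$, which proves the claim.

Now take $u_1=u_2$, in either case. Inequality (17) gives $\|\hat u_1-\hat u_2\|=o(\sqrt\Sigma)$, so $\alpha_1\lesssim\alpha_2+o(\sqrt\Sigma)$. Thus the uniform-direction states at $k$ and $2k$ both have $\alpha=o(1/k)$.

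*Step 4: the slope decreases.* These two states have $\sigma\to0$. Lemma 4.2(iv) and (14) give

$$D=\frac{1+o(1)}{2\delta\kappa_0},\qquad\kappa_0\in\{k,2k\}.$$

Label them $1$ and $2$. Each $\omega_j$ is uniform on the sphere, so we can couple $(u_1,g_1)$ and $(u_2,g_2)$ to have $\omega_1=\omega_2=\omega$. Then $\|\omega-\hat u_j\|=o(1/k)$, and (16) implies

$$2(D_2-D_1)(r_2-r_1)\ge(\mu_2-\mu_1)\big(r_2\|\omega-\hat u_2\|^2-r_1\|\omega-\hat u_1\|^2\big).$$

The left side is $-(1+o(1))/(2\delta)$. The right side is $O(k/\delta)\,o(1/k)=o(1/\delta)$. This is a contradiction. ∎

### A.4. The limiting penalty

Under Condition 3, write $\tilde Y_j^*X_j^*=\Lambda^{\pm1}G_j$ with $G_j$ standard Gaussian. Let $\mathcal J$ index the large covariates and put $J=|\mathcal J|$. Then $J/p\to2(1-\theta)<1$ in probability, and we work on the event $J<p$. Define

$$\mathcal C=\{\beta:\langle G_j,\beta\rangle\ge0\text{ for }j\in\mathcal J\},\qquad\xi=\frac t{\sqrt{(1-\pi_0)np}}\sum_{j\notin\mathcal J}G_j.$$

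Let $R^\circ(\beta)=-\langle\xi,\beta\rangle$ on $\mathcal C$ and $R^\circ=\infty$ elsewhere. We also allow $(t,\theta)=(0,1)$, meaning $R^\circ=0$.

Fix $p$ and let $\Lambda\to\infty$. Up to an additive constant, the small covariates in (2) contribute $-\langle\xi,\beta\rangle+o(1)$, locally uniformly. The large covariates contribute a nonnegative function. It tends to zero on the interior of $\mathcal C$, which is dense in $\mathcal C$, and to infinity locally uniformly outside $\mathcal C$.

The observed loss is strictly convex almost surely. So if $\widehat\beta_{R^\circ}$ exists, the MAP minimizers over a closed ball around it converge to it, and are eventually global minimizers. There are only $2^n$ response vectors. We can therefore choose a deterministic $\Lambda_p$ such that, with probability tending to one,

$$\|\widehat\beta_M-\widehat\beta_{R^\circ}\|\le1/p\quad\text{for every response vector for which }\widehat\beta_{R^\circ}\text{ exists.}\tag{18}$$

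It remains to study $R^\circ$. Its law is rotation invariant, so we may take $u$ uniform.

**Lemma A.1.** *The restriction of $R^\circ$ to a ball of radius $\varrho$, paired with an independent uniform $u$, is regular. With $\bar\mu^2=m^2+q/\delta+t^2$ and $\nu'=\max(\nu,\sqrt\theta\,\bar\mu/\varrho)$, its states are the solutions of*

$$\delta V\nu'=\theta,\qquad\nu'a=\theta m,\qquad\nu'r=\sqrt\theta\,\bar\mu.\tag{19}$$

*In particular, $\nu'=\nu$ when $r<\varrho$.*

*Proof.* Let $\Pi$ be the projection onto $\mathcal C$, and let $y$ be an independent standard Gaussian vector. We use a classical sign-symmetry argument (cf. Cover and Efron, 1967).

A set $I\subset\mathcal J$ is the active set of $\Pi y$ exactly when two conditions hold. The projection of $y$ on the span of $(G_j)_{j\in I}$ has negative coefficients, and the residual has positive inner product with each remaining $G_j$. In that case $\Pi y$ is the residual. Almost surely, exactly one of the $2^J$ sign changes of the $G_j$ meets these conditions, and sign changes do not affect the residual. Given $J$, it follows that $\|\Pi y\|^2$ is chi-squared with $p-\mathrm{Bin}(J,1/2)$ degrees of freedom. Thus $\|\Pi y\|^2/p\to\theta$.

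Now take $y=mu+sg+\xi$. At a cost of $o_P(1)$, replace $u$ by a $N(0,I_p/p)$ vector. Then $\langle y,\Pi y\rangle=\|\Pi y\|^2\to\theta(m^2+s^2+t^2)$. Gaussian regression of $u$ and $g$ on $y$ gives $\langle u,\Pi y\rangle\to\theta m$ and $\langle g,\Pi y\rangle\to\theta s$. Since $B=\Pi y/\max(\nu,\|\Pi y\|/\varrho)$, the lemma follows. ∎

### A.5. Solving the equations

Throughout this section, $c>0$ is a sufficiently small absolute constant. We first treat strong signals, which determine $\theta$.

**Lemma A.2.** *Suppose $0<t\le c$ and $\zeta:=1/(\delta t)\le c$. There is $\theta$ with*

$$1-\theta\asymp t^2,\qquad\theta=\frac{\phi_0^2}{\phi_0^2+t^2}+O(t/\delta),\tag{20}$$

*such that, for every $\kappa_0\ge1/t$ and $\varrho=2\kappa_0$, system (19) has a solution with $\kappa_0/2<r<\varrho$ and*

$$\sigma\lesssim\kappa_0t,\qquad|r-\kappa_0|\lesssim\kappa_0(t^2+\zeta^2)+\frac1{\delta t^2}.$$

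*Proof. Step 1: a potential.* Introduce the variables

$$x=\frac1{tr},\qquad y=\frac1{t\kappa_0},\qquad\alpha=t\eta,\qquad V=\frac{\gamma r}\delta,\qquad\theta=1-At^2.$$

Define

$$\Gamma=\frac1r\mathbb E_{\kappa_0}\ell_V(W),\qquad\Psi=\frac1{t^2}\Big(\Gamma-\frac{\theta-\cos^2\alpha}{2\gamma}\Big)-\frac\gamma2.$$

Regard $\Gamma$ as a function of $(\alpha,\gamma,r)$. By (6),

$$\partial_\alpha\Gamma=m\sin\alpha,\qquad\partial_\gamma\Gamma=-\frac q{2\delta},\qquad\partial_r(r\Gamma)=\nu r-m\cos\alpha-\frac{\gamma q}{2\delta}.$$

A critical point of $\Psi$ in $(\eta,\gamma)$ with $0<\alpha<\pi/2$ therefore satisfies

$$\gamma m=\cos\alpha,\qquad\gamma^2\bar\mu^2=\theta,\qquad t^2(\Psi-x\partial_x\Psi)=\nu r-\theta/\gamma.\tag{21}$$

If the last expression vanishes and $r<\varrho$, then (19) holds with $\nu'=\nu$.

*Step 2: smooth extension.* Put $U=\rho'(-L)$. It is uniform on $(0,1)$, and $S'(U)=L$. Since $S'(\lambda)-V\lambda$ is decreasing, (4) gives $\ell_V(w)=\mathbb E(L-VU-w)_+$. Substituting $Z_1=tz$ yields

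$$\frac\Gamma{t^2}=2\,\mathbb E\int_{yL'}^\infty\Big(xL-\zeta\gamma U-z\cos(t\eta)-Z\,\frac{\sin(t\eta)}t\Big)_+\phi(tz)\,dz.\tag{22}$$

Integrate first over $Z$. The function $w\mapsto\mathbb E(w+Z)_+$ and all its derivatives have Gaussian decay at $-\infty$ and at most linear growth, and $L,L'$ have all moments. We may thus differentiate (22) under the integral to any order. So $\Psi$ extends smoothly to real $x,y,\zeta,A$ and small real $t$, for $(\eta,\gamma)$ in compact subsets of $(0,\infty)^2$. The extension is even in $y$.

At $\zeta=0$, the identity $r\Gamma=\mathbb E\rho(rZ)-rh(\kappa_0)\cos\alpha$ becomes

$$\Gamma=\mathbb E(txL+Z)_+-\mathbb E\phi(tyL)\cos(t\eta).\tag{23}$$

Hence, at $t=\zeta=0$,

$$\Psi=\frac{\phi_0\mathbb EL^2}2(x^2+y^2)+\frac{\phi_0\eta^2}2-\frac{\eta^2-A}{2\gamma}-\frac\gamma2.$$

This has the critical point $\gamma=1/\phi_0$, $\eta=(A+\phi_0^{-2})^{1/2}$, with Hessian determinant $-\eta^2/\gamma^4\ne0$. The implicit function theorem continues it smoothly to $(x,y)\in[-2,2]^2$, small $(t,\zeta)$ and $A$ near $\phi_0^{-2}$.

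At $x=y=t=\zeta=0$, the critical value is $(\phi_0A-\phi_0^{-1})/2$. A second application of the theorem gives a smooth $A(t,\zeta)$, with $A(0,0)=\phi_0^{-2}$, for which the critical value vanishes at $x=y=0$. This defines $\theta$. Denote the resulting critical value by $Q(x,y,t,\zeta)$, and put $F=t^2(Q-x\partial_xQ)$. By (21), it suffices to find a zero of $F$.

At $\zeta=0$, solving for the critical point using (23) gives

$$t^2Q=\mathbb E(txL+Z)_+-\big[\theta\{(\mathbb E\phi(tyL))^2+t^2\}\big]^{1/2}.$$

So $\theta=\phi_0^2/(\phi_0^2+t^2)$ there. Since $A$ is smooth and $t^2\zeta=t/\delta$, (20) follows. The same formula gives

$$F|_{\zeta=0}=h(r)-\phi_0\sqrt{\frac{h(\kappa_0)^2+t^2}{\phi_0^2+t^2}}=h(r)-h(\kappa_0)+O(t^2/\kappa_0^2).\tag{24}$$

*Step 3: cancellation at first order.* Write $Q=Q|_{\zeta=0}+\zeta Q_1$. The function $Q_1$ is smooth, even in $y$, and zero at $x=y=0$. Differentiating (22) at the critical point gives

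$$Q_1(x,y,0,0)=\text{const}-2\,\mathbb E\big[U(xL-yL'-\eta_0Z)_+\big],\qquad\eta_0=\sqrt2/\phi_0.$$

Its second derivatives in $x$ and in $y$ at the origin are $-2\phi_0\mathbb E[UL^2]/\eta_0$ and $-2\phi_0\mathbb E[U]\mathbb E[L^2]/\eta_0$. These are equal, because $L\mapsto-L$ sends $U$ to $1-U$.

The operator $1-x\partial_x$ annihilates the term linear in $x$. So for $0<y\le1$ and $y/2\le x\le2y$, Taylor's theorem gives

$$Q_1-x\partial_xQ_1=C_0(y^2-x^2)+O\big((t+\zeta)y^2+y^3\big),$$

with $C_0$ an absolute constant. Together with (24),

$$F=h(r)-h(\kappa_0)+C_0\zeta(\kappa_0^{-2}-r^{-2})+O(\varepsilon/\kappa_0^2),\qquad\varepsilon=t^2+\zeta^2+\frac\zeta{t\kappa_0}.$$

Both $\zeta$ and $\varepsilon$ are small. By (3), $F$ takes opposite signs at $r=\kappa_0(1\pm C\varepsilon)$ for an absolute $C$. A zero between these points has the stated radial error. Finally, $\eta$ is bounded, so $\sigma\lesssim\kappa_0t$. ∎

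**Lemma A.3.** *Let $(t,\theta)$ be as in Lemma A.2, or equal to $(0,1)$. Suppose $1\vee\kappa_0\le\min(1/t,c\delta)$, and take $\varrho=2(1\vee\kappa_0)$. Every solution of (19) has $r<\varrho$, and the following hold.*

(i) *If $\kappa_0\le1$, then $\sigma+|r-\kappa_0|\lesssim t+\delta^{-1/2}$.*

(ii) *If $\kappa_0\ge1$, then $\sigma\lesssim\kappa_0t+\sqrt{\kappa_0/\delta}$ and $|r/\kappa_0-1|\lesssim t^2+\kappa_0/\delta$.*

*Proof.* By (19), $a\ge0$ and $r\le\varrho$, so Lemma 4.2(i) gives $V\lesssim(1+r)/\delta$. Also $\nu r\le\sqrt\theta\,\bar\mu$, with equality if $r<\varrho$, and

$$\bar\mu^2\sin^2\alpha=\nu'^2\sigma^2/\theta=\bar\mu^2-\theta m^2\lesssim t^2+q/\delta.\tag{25}$$

(i) Lemma 4.2(ii) gives $\nu\gtrsim1$, so (25) bounds $\sigma$. It also gives $\nu r=h(r)+O(1/\delta)$ and $\sqrt\theta\,\bar\mu=h(\kappa_0)+O(t+\delta^{-1/2})$. These exclude $r=2$. The two quantities are then equal, and $h'\gtrsim1$ on $[0,2]$ finishes this case.

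(ii) Lemma 4.2(ii) gives $m\gtrsim1$. It also gives $r\ge1/2$, since either $r=\varrho$ or $h(r)\ge(1-O(c))h(1)$. Thus $V\lesssim r/\delta$ and $t\le1/\kappa_0\le2/r$. By (25) and Lemma 4.2(iii), $\alpha^2\lesssim t^2+(\alpha+r^{-1})/\delta$. Therefore

$$\alpha\lesssim t+(r\delta)^{-1/2}\lesssim1/r,\qquad q\lesssim1/r,\qquad|\Delta|\lesssim1/(r\delta).$$

This bounds $\sigma$. From (20) and $|\phi_0-m|\lesssim\kappa_0^{-2}+r/\delta$,

$$\theta\bar\mu^2-m^2=(1-\theta)(\phi_0^2-m^2)+O\big((t+q)/\delta\big)=O\big(t^2/r^2+1/(r\delta)\big).$$

Hence

$$h(r)-h(\kappa_0)\le\Delta+\sqrt\theta\,\bar\mu-m=O\big(r^{-2}(t^2+r/\delta)\big),$$

with equality if $r<\varrho$. By (3), the inequality excludes $r=2\kappa_0$. The equality then gives the radial bound. ∎

### A.6. Proof of the upper bounds

A solution of (19) exists in Lemma A.3 by Proposition 4.1(ii). The solutions in Lemmas A.2 and A.3 have $r<\varrho$. By Proposition 4.1(iii), the ball constraint is therefore inactive with probability tending to one. So $\widehat\beta_{R^\circ}$ exists, and its error converges in probability to

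$$\{(a-\kappa_0)^2+\sigma^2\}^{1/2}\le|r-\kappa_0|+2\sigma.$$

This holds whenever $\|\beta_0\|\to\kappa_0$. Passing to subsequences makes the bounds below uniform over $\|\beta_0\|\le\kappa$.

*Proof of Theorem 3.1.* With $t=(\kappa\delta)^{-1/3}$,

$$t\le\delta^{-1/2},\qquad\zeta\le\delta^{-1/3},\qquad\zeta^2=t\kappa/\delta\le t,\qquad\kappa t=\frac1{\delta t^2}=\Big(\frac{\kappa^2}\delta\Big)^{1/3}\ge1.$$

Lemma A.2 covers $\kappa_0\ge1/t$. Lemma A.3 covers $\kappa_0\le1/t$, since $1/t=\zeta\delta\le c\delta$. Both give an error $O((\kappa^2/\delta)^{1/3})$. Now apply (18). ∎

*Proof of Corollary 3.2.* If $\kappa\le c\delta$, Lemma A.3 with $(t,\theta)=(0,1)$ shows that the MLE has error $O(\sqrt{\kappa/\delta}+\kappa^2/\delta)$. If $\kappa>c\delta$, the zero estimator satisfies the same bound.

Take standard Gaussian synthetic covariates and fair-coin responses. For fixed $p$, both $\widehat\beta_M$ and $\widehat\beta_\infty$ tend to the MLE as $\tau\downarrow0$, whenever the MLE exists. Also $\widehat\beta_\infty\to0$ as $\tau\uparrow\infty$. Choosing $\tau_p$ as we chose $\Lambda_p$ in (18) attains the first bound, and the second bound for $\kappa\le\sqrt\delta$. Theorem 3.1 covers $\kappa\ge\sqrt\delta$. ∎

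*Proof of the upper bound in Proposition 2.1.* The decomposition $\tilde Y_iX_i=z_iu+G_i$ gives

$$\Big\|\frac1{2n}\sum_i\tilde Y_iX_i\Big\|^2\xrightarrow{\mathbb P}h(\kappa_0)^2+\frac1{4\delta}.$$

Inverting this relation on $[0,\kappa]$ gives a consistent estimator $\widehat\kappa$ of $\kappa_0$. Take $t=1/(c\delta)$ and rescale $\widehat\beta_{R^\circ}$ to have norm $\widehat\kappa$.

For $\kappa_0\ge1$, the two lemmas give $r\asymp\kappa_0$, so the limiting error is $O(\sigma)=O(\sqrt{\kappa/\delta})$. For $\kappa_0\le1$, rescaling moves the estimate by $|r-\kappa_0|+o_P(1)$, and Lemma A.3(i) applies. ∎
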